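# Global consequences of strongly fluctuating group size for the evolution of cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperation games with continuous investments, selection can split a population into high and low investors, an outcome known as the tragedy of the commune. Brännström, Gross, Blasius and Dieckmann classified the effect of fluctuating group size on the onset of this split near a singular strategy. Here we prove a global classification for the replicator dynamics, started from any distribution of investments with full support on $[0,1]$. The mean group size is fixed and the fluctuations are sufficiently strong. Payoffs are $C^2$ and may depend on group size, provided they converge in $C^2$ for large groups. If the mixed derivative of the large-group payoff is negative throughout, then for an open and dense set of games all these populations converge to the same state. This state consists of one or two strategies, and a simple criterion tells which. If the mixed derivative is nonnegative throughout, and a limiting game has a unique, nondegenerate equilibrium, they converge to a single strategy. For additively separable games with size-independent payoffs and a class of concave benefits, we decide between monomorphism and lasting polymorphism for every group-size distribution, apart from a borderline case. In a model of social amoebas, strong fluctuations can cause the tragedy of the commune although no branching point exists.

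## I. Introduction

Many organisms pay for goods that their whole group enjoys. Microbes secrete enzymes, amoebas build stalks, and foraging animals keep watch. Such contributions vary by degree, and so does the number of individuals that share them. Doebeli et al. [1] showed that a population investing in a shared good can branch into cooperators and defectors, and called this the tragedy of the commune. Brännström and Dieckmann [2] found such dimorphisms in a model of *Dictyostelium*, where variation in group size makes them more likely.

A general theory of this effect is due to Brännström et al. [3]. They considered payoffs $P$ that depend on a player's own investment and on the average investment in its group. They classified the effects of fluctuating group size by the mixed derivative $P_{12}^*$ at the singular strategy. When $P_{12}^*\ge0$, sufficiently strong fluctuations turn a branching point into a locally evolutionarily stable strategy. When $P_{12}^*<0$, fluctuations may either prevent or induce branching. These conclusions concern rare mutants that closely resemble a monomorphic resident. They leave open whether fluctuations remove an established polymorphism, whether the population settles at all, and how many strategies remain if it does.

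Later studies of variable group size by Peña [4], Peña and Nöldeke [5], and Broom et al. [6] concentrate on games with two strategies. Sasaki and Okada [7] followed dimorphic populations in the continuous snowdrift game, for pairs of players and quadratic payoffs. For a continuum of strategies, global convergence is usually derived from iterated dominance [8, 9] or from a potential or similar structure [10–12]. Dominance cannot determine the proportions in which two strategies coexist, and general cooperation games need not have a potential. Games with a scalar aggregate and strategic substitutes have a pseudo-potential [13], but this controls best replies rather than selection among coexisting types.

The purpose of this paper is to give a global classification for the games of [3]. Our main result, Theorem 2, determines the long-term state under strong fluctuations when the mixed derivative has constant sign. It requires a nondegeneracy condition and, for the nonnegative sign, a uniqueness condition. It needs neither separability, concavity, nor a potential, and it allows the dependence on group size described in Sect. II B. The main new step is an argument that rules out sustained large oscillations of the mean investment when the mixed derivative is negative.

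## II. Cooperation games in groups of fluctuating size

We first recall the model of [3] and write its demographic dynamics for arbitrary distributions of strategies. We then introduce the limiting game on which the classification rests.

### A. Fluctuations in group size

Let $q_k$ be the fraction of groups with $k\ge1$ players. The mean $\kappa=\langle k\rangle\in(1,\infty)$ is fixed throughout. A player belongs to a group of size $k$ with probability $p_k=kq_k/\kappa$. As in [3], fluctuations are measured by the mean inverse group size. We write

$$\eta=1-\langle k^{-1}\rangle=\sum_k q_k(1-1/k),$$

so that strong fluctuations correspond to small $\eta$. For example, a mixture of sizes $1$ and $N>\kappa$ with mean $\kappa$ has $\eta=(\kappa-1)/N$.

### B. Payoffs

A player investing $x\in[0,1]$ in a group of size $k$ with average investment $s$ receives $P(x,s,k)$. Subscripts $1$ and $2$ denote derivatives in $x$ and $s$. We always assume that each $P(\cdot,\cdot,k)$ lies in $C^2([0,1]^2)$, and that these functions converge in $C^2$ to a limit $P^\infty$ as $k\to\infty$. This includes every $C^2$ *size-independent* payoff $P(x,s)$, which is the case classified in [3].

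### C. Demographic dynamics

A population state is a probability measure $\mu$ on $[0,1]$, with mean $\bar\mu$. The expected payoff of strategy $x$ is

$$F_\mu(x)=\sum_k p_k\,\mathbb E\,P(x,S_k,k),\qquad S_k=\frac{x+X_2+\dots+X_k}{k},$$

where the $X_i$ are independent with law $\mu$. The demographic dynamics of [3, Appendix A] become the replicator equation on measures [14],

$$\dot\mu_t(dx)=\Big(F_{\mu_t}(x)-\int F_{\mu_t}\,d\mu_t\Big)\mu_t(dx).\tag{1}$$

We write $s_t=\bar\mu_t$. A state $\mu$ is an *equilibrium* if it is supported on the maximizers of $F_\mu$, so that no mutant has a positive growth rate. It is *globally attracting* if $\mu_t\to\mu$ weakly for every $\mu_0$ with full support. Such a $\mu_0$ may be arbitrarily close to any given monomorphic or polymorphic state. Some condition on the support is necessary, because (1) creates no new strategies.

For a monomorphic resident $\delta_r$, the invasion fitness is $f(r,m)=F_{\delta_r}(m)-F_{\delta_r}(r)$ and the selection gradient is $g(r)=F'_{\delta_r}(r)$. For size-independent payoffs, $g(r)=(P_1+P_2/\kappa)(r,r)$. The condition of [3] for stabilizing selection at a singular strategy $r^*$ can then be written as

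$$-\kappa g'(r^*)+(\kappa-1)P_{12}^*+\eta P_{22}^*>0.\tag{2}$$

### D. The limiting game

When $\eta$ is small, a fraction close to $1/\kappa$ of all players are alone, and nearly all others are in large groups. Lemma 1 in Appendix A shows that $F_\mu(x)$ is then close to $G(x,\bar\mu)$, where

$$G(x,s)=\frac1\kappa P(x,x,1)+\Big(1-\frac1\kappa\Big)P^\infty(x,s).$$

Note that $G_{12}$ has the sign of $P^\infty_{12}$. For size-independent payoffs, $G_1(r,r)=g(r)$.

Let $\mathcal B(s)$ be the set of maximizers of $G(\cdot,s)$. We call $s$ *balanced* if $\min\mathcal B(s)\le s\le\max\mathcal B(s)$, that is, if some mixture of best replies to $s$ has mean $s$. We consider two classes of games:

- **(−)** $P^\infty_{12}<0$ on $[0,1]^2$.
- **(+)** $P^\infty_{12}\ge0$ on $[0,1]^2$, and there is only one balanced investment.

In both classes there is exactly one balanced investment $s^*$, and in class (+) we have $\mathcal B(s^*)=\{s^*\}$ (Appendix B.1).

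A maximizer of a function on $[0,1]$ is *nondegenerate* if it is interior with negative second derivative, or an endpoint with nonzero first derivative. A game in either class is *regular* if all maximizers of $G(\cdot,s^*)$ are nondegenerate and it has one of two types:

- **Type M:** $\mathcal B(s^*)=\{s^*\}$, and $(G_{11}+G_{12})(s^*,s^*)<0$ if $s^*$ is interior.
- **Type D:** $\mathcal B(s^*)=\{x_1,x_2\}$ with $x_1<s^*<x_2$.

The inequality in type M expresses convergence stability. Regular games are open and dense in class (−) for the norm $\sup_k\|P(\cdot,\cdot,k)\|_{C^2}$ (Appendix B.3).

## III. Global consequences of fluctuating group size

We first determine the mean investment under strong fluctuations, and then the entire distribution of investments. After that we turn to additively and multiplicatively separable games. The proofs are given in Appendix B.

### A. Consequences for the mean investment

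The first result does not require regularity.

**Theorem 1.** *Consider a game of class (−) or (+). For every $\delta>0$ there is an $\eta_0>0$ such that, for every group-size distribution with mean $\kappa$ and $\eta<\eta_0$, and every $\mu_0$ with full support,*

$$\limsup_{t\to\infty}|s_t-s^*|\le\delta.$$

For size-independent payoffs, fluctuations do not move the singular strategy [3]. They can nevertheless move the long-term mean investment, since $s^*$ need not be a singular strategy. An example is given in Sect. III B 2.

### B. Consequences for the tragedy of the commune

**Theorem 2 (global classification).** *Consider a regular game of class (−) or (+). There is an $\eta_0>0$ such that, for every group-size distribution with mean $\kappa$ and $\eta<\eta_0$, the game has exactly one equilibrium, and this equilibrium is globally attracting.*

*(a) In type M, which includes every regular game of class (+), the equilibrium is a single strategy $y$, and $y\to s^*$ as $\eta\to0$. For size-independent payoffs, $y=s^*$.*

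*(b) In type D, the equilibrium is a dimorphism $(1-\theta)\delta_{y_1}+\theta\delta_{y_2}$ with $y_1<y_2$ and $0<\theta<1$. As $\eta\to0$,*

$$y_i\to x_i,\qquad \theta\to\frac{s^*-x_1}{x_2-x_1}.$$

*If $x_i$ is an endpoint, then $y_i=x_i$.*

To compare this with [3], take a size-independent game with $P_{12}\ge0$. Suppose that $g(r)$ has the sign of $r^*-r$ for an interior $r^*$, and that $g'(r^*)<0$. For $x\ge s>r^*$ we have $G_1(x,s)\le g(x)<0$, so $s$ is not balanced. The case $s<r^*$ is symmetric. The game is therefore regular of class (+), with $s^*=r^*$. Hence strong fluctuations make $r^*$ globally attracting, in addition to making it locally evolutionarily stable.

In this situation a sufficient strength of fluctuations can be given explicitly.

**Theorem 3.** *Let the payoff be size-independent. Suppose that $g(r)(r-r^*)\le-\lambda(r-r^*)^2$ on $[0,1]$ for some $r^*\in(0,1)$ and $\lambda>0$. Then $\delta_{r^*}$ is globally attracting for every group-size distribution with mean $\kappa$ that satisfies*

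$$\kappa\lambda+2\big[(\kappa-1)\min P_{12}+\eta\min P_{22}\big]>0,\tag{3}$$

*where the minima are taken over $[0,1]^2$.*

Condition (3) is the local condition (2) with worst-case derivatives and an additional factor $2$. If $P_{12}\ge0$ and $P_{22}\ge-L$ with $L>0$, it holds as soon as $\langle k^{-1}\rangle>1-\kappa\lambda/(2L)$.

#### 1. Additively separable games

Let $P(x,s)=B(s)-C(x)$. Up to a term independent of $x$, the limiting payoff is $B(x)/\kappa-C(x)$. If this function has a single, nondegenerate global maximizer, then by Theorem 2 strong fluctuations make that maximizer globally attracting. This holds however many singular strategies the game has.

For a class of concave benefits we can treat fluctuations of any strength. Assume that

$$-B''(s)=\int_{\mathbb R}e^{\omega s}\,\sigma(d\omega)\qquad(0\le s\le1)\tag{4}$$

for a nonnegative measure $\sigma$. This holds for concave quadratics, for $1-e^{-as}$, $\log(1+as)$ and $s/(a+s)$ with $a>0$, and for positive combinations of these functions.

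**Theorem 4.** *Let $P=B(s)-C(x)$, where $B,C\in C^2$ and $B$ satisfies (4). Let $r^*$ maximize $B/\kappa-C$, and let $q$ be any group-size distribution with mean $\kappa$.*

*(a) If $f(r^*,m)<0$ for all $m\ne r^*$, then $\delta_{r^*}$ is globally attracting. It remains so for every mean-preserving spread of $q$.*

*(b) If $f(r^*,m)>0$ for some $m$, there is a $v>0$ such that $\liminf_{t\to\infty}\operatorname{Var}(\mu_t)\ge v$ for every $\mu_0$ with full support.*

A mean-preserving spread is a change of distribution that does not increase the mean of any concave function of $k$. Peña and Nöldeke [5] used this order for games with two strategies. If $B$ and $C$ are quadratic and $r^*$ is interior, $f(r^*,m)$ is a multiple of $(m-r^*)^2$. The local threshold in (2) is then also the global threshold.

Where a polymorphism persists, moderate fluctuations can enlarge it without limit.

**Proposition 5.** *Let $B(s)=1-e^{-s}$, and let $\nu$ be any probability measure on $[0,1]$. There is a smooth increasing cost $C$ such that $\nu$ is globally attracting for the geometric group sizes $q_k=2^{-k}$, which have mean $2$. For the same game with fixed group size $2$, a state with at most two strategies is globally attracting.*

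#### 2. Multiplicatively separable games

A payoff $P(x,s)=B(s)C(x)$ with $B'>0>C'$ belongs to class (−). If the game is regular, strong fluctuations therefore lead to one or two strategies. As an example, take an exponential benefit and a linear cost, as in the *Dictyostelium* model [2, 3]:

$$P(x,s)=(1-x)e^{as},\qquad a>\kappa.\tag{5}$$

The only singular strategy is $r^*=1-\kappa/a$. By (2), selection at $r^*$ is stabilizing if $\kappa\langle k^{-1}\rangle<2$ and disruptive if $\kappa\langle k^{-1}\rangle>2$.

**Proposition 6.** *Put $\Psi=\kappa-1+e^{\kappa-a}-\kappa^2/a$. The game (5) is regular of type M with $s^*=r^*$ if $\Psi<0$. It is regular of type D with $x_1=0$ if $\Psi>0$, which is always the case when $\kappa\ge2$. For $\kappa=2$, we have $s^*<r^*$, whereas a fixed group size makes $\delta_{r^*}$ globally attracting.*

For $\kappa=2$, no group-size distribution makes $r^*$ a branching point. Yet under strong fluctuations, every population with full support converges to a dimorphism of cooperators and full defectors, with mean investment below $r^*$.

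### C. General classification under strong fluctuations

For regular games, Theorem 2 can be summarized as follows.

| Mixed derivative on $[0,1]^2$ | Further condition | Global attractor |
|---|---|---|
| $P^\infty_{12}\ge0$ | one balanced investment | one strategy |
| $P^\infty_{12}<0$ | some $r$ maximizes $G(\cdot,r)$ | one strategy |
| $P^\infty_{12}<0$ | no $r$ maximizes $G(\cdot,r)$ | exactly two strategies |

By Proposition 5, the bound of two strategies can fail when fluctuations are only moderate.

Nor is it enough to know the mixed derivative at the singular strategy. For $P=-(x-\frac12)^2+A(x-s)^4$, we have $g(r)=1-2r$ and $P_{12}^*=0$, and (2) holds for every $q$. However, $f(\frac12,1)\to-\frac14+A(1-1/\kappa)/16$ as $\eta\to0$. For large $A$ and small $\eta$, the singular strategy is therefore not an equilibrium. By Lemma 2, no population with full support converges to it.

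## IV. Conclusions

The mixed derivative, which governs the onset of branching in [3], also governs the final outcome of selection when its sign is constant and fluctuations are strong. In regular games of class (+), such fluctuations remove established polymorphisms. In regular games of class (−), they leave at most two strategies, whose values and proportions are the same for all initial states with full support.

These results describe selection in an infinite population in which all investments are represented. Evolution by small mutations alone may stop at a locally stable strategy that distant types could invade, as in game (5) with $\kappa=2$. The threshold $\eta_0$ in Theorem 2 depends on the game and on $\kappa$. We have not classified games whose mixed derivative changes sign, or games with several balanced investments. It also remains open whether the factor $2$ in (3) can be removed.

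## Appendix A: Demographic dynamics

Let $d(\mu,\nu)=\min\mathbb E|X-Y|$, with the minimum over all couplings of $\mu$ and $\nu$. This distance metrizes weak convergence and makes the state space compact. It satisfies $|\bar\mu-\bar\nu|\le d(\mu,\nu)\le1$. Primes and $C^j$ norms below refer to the variable $x$.

**Lemma 1.** *The map $\mu\mapsto F_\mu$ is bounded and continuous into $C^2$, and Lipschitz into $C^1$. Put $R_\mu=F_\mu-G(\cdot,\bar\mu)$. For every $\varepsilon>0$, all distributions with mean $\kappa$ and sufficiently small $\eta$ satisfy*

$$\|R_\mu\|_{C^2}\le\varepsilon,\qquad \|R_\mu-R_\nu\|_{C^1}\le\varepsilon\,d(\mu,\nu)\qquad\text{for all }\mu,\nu.\tag{6}$$

*Proof.* Put $F^k_\mu(x)=\mathbb EP(x,S_k,k)$ and $F^\infty_\mu(x)=P^\infty(x,\bar\mu)$. For a family $H=(H_\mu)$, define

$$\|H\|_*=\sup_\mu\|H_\mu\|_{C^2}+\sup_{\mu\ne\nu}\frac{\|H_\mu-H_\nu\|_{C^1}}{d(\mu,\nu)}.$$

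The first two derivatives of $F^k_\mu$ are the expectations of $P_1+P_2/k$ and $P_{11}+2P_{12}/k+P_{22}/k^2$ at $(x,S_k,k)$. They are uniformly bounded and jointly continuous in $(x,\mu)$. Since $\mathbb E|S_k-\bar\mu|\le2/\sqrt k$, uniform continuity gives $\sup_\mu\|F^k_\mu-F^\infty_\mu\|_{C^2}\to0$.

For $k\ge2$, let $(X_i,Y_i)$ be independent optimal couplings of $\mu$ and $\nu$. Let $S^u$ be the group average formed with co-players $uX_i+(1-u)Y_i$. Let $\phi_k(s)$ denote either $P(x,s,k)$ or $(P_1+P_2/k)(x,s,k)$. By symmetry among the co-players,

$$\mathbb E\phi_k(S^1)-\mathbb E\phi_k(S^0)=\frac{k-1}{k}\int_0^1\mathbb E\big[(X_2-Y_2)\,\partial_s\phi_k(S^u)\big]\,du.$$

The corresponding difference for $F^\infty$ is $\int_0^1\mathbb E[X_2-Y_2]\,\partial_s\phi_\infty(u\bar\mu+(1-u)\bar\nu)\,du$, where $\phi_\infty$ is $P^\infty$ or $P^\infty_1$. The functions $\partial_s\phi_k$ converge uniformly to $\partial_s\phi_\infty$. Conditionally on $(X_2,Y_2)$, the expected distance of $S^u$ from $u\bar\mu+(1-u)\bar\nu$ is uniformly $O(k^{-1/2})$. The two differences therefore agree up to $o(1)\,d(\mu,\nu)$, uniformly in $x,\mu,\nu$.

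Thus $\|F^k\|_*$ is bounded and $\|F^k-F^\infty\|_*\to0$. Summing over $k$ gives the first assertion. For the second, write

$$R=(p_1-1/\kappa)(F^1-F^\infty)+\sum_{k\ge2}p_k(F^k-F^\infty).$$

Since $1-q_1\le2\eta$, we have $|p_1-1/\kappa|\le2\eta/\kappa$ and $p_k\le2k\eta/\kappa$ for $k\ge2$. Choose $N$ so that $\|F^k-F^\infty\|_*\le\varepsilon/2$ for $k>N$. The finitely many remaining terms contribute at most $\varepsilon/2$ when $\eta$ is small. ∎

Equation (1) is equivalent to $\dot V=F_{\mu[V]}$ with $V_0=0$, where $\mu[V]=e^V\mu_0/\int e^Vd\mu_0$. The right-hand side is bounded and Lipschitz on $C([0,1])$, so there is a unique solution for all times. It has the form

$$\mu_t=\frac{e^{tW_t}\mu_0}{Z_t},\qquad W_t=\frac1t\int_0^tF_{\mu_\tau}\,d\tau,\qquad \log Z_t=\int_0^t\!\!\int F_{\mu_\tau}\,d\mu_\tau\,d\tau.\tag{7}$$

This representation and the following consequence are standard; compare [15].

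**Lemma 2.** *Let $\mu_0$ have full support. For every $\gamma>0$, we have $\mu_t\{W_t\le\max W_t-\gamma\}\to0$. Moreover, $t^{-1}\log Z_t=\max W_t+o(1)$. If $\mu_t$ converges, its limit is an equilibrium.*

*Proof.* The functions $W_t$ have a common Lipschitz constant. Hence $W_t\ge\max W_t-\gamma/2$ on an interval whose length is independent of $t$. By full support, such intervals have $\mu_0$-mass at least some $c_\gamma>0$. Thus

$$c_\gamma e^{t(\max W_t-\gamma/2)}\le Z_t\le e^{t\max W_t},$$

which gives the first two claims. If $\mu_t\to\mu$, then $W_t\to F_\mu$ uniformly, and the third claim follows from the first. ∎

## Appendix B: Evolutionary dynamics

From now on $\mu_0$ has full support. Terms $o(1)$ tend to zero as $t\to\infty$, uniformly in $x$.

### B.1. Balanced investments

The sets $A_+=\{s:\max\mathcal B(s)\ge s\}$ and $A_-=\{s:\min\mathcal B(s)\le s\}$ are closed and cover $[0,1]$. They contain $0$ and $1$, respectively. By connectedness, every closed interval meeting both sets contains a balanced investment. In particular, one exists. If it is unique, then

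$$\max\mathcal B(s)<s\ \text{ for }s>s^*,\qquad \min\mathcal B(s)>s\ \text{ for }s<s^*.\tag{8}$$

Let $G_{12}<0$. For $x<x'$, the difference $G(x',s)-G(x,s)$ strictly decreases in $s$. Hence $s<s'$ implies $\min\mathcal B(s)\ge\max\mathcal B(s')$, and $s$ and $s'$ cannot both be balanced.

In class (+), the same difference is nondecreasing in $s$, and therefore so are $\min\mathcal B$ and $\max\mathcal B$. Letting $s\to s^*$ from each side in (8) gives $\mathcal B(s^*)=\{s^*\}$.

### B.2. Proof of Theorem 1

We use (6), with $\varepsilon$ depending only on $G$ and $\delta$. The reflection $(x,s)\mapsto(1-x,1-s)$ preserves both classes, so a bound on one side suffices in each case.

**Class (+).** The argument is of the dominance type used in [8, 9]. By (8) and compactness, there is a $\xi>0$ such that

$$G(x,b)\le\max G(\cdot,b)-\xi\qquad\text{whenever }b\ge s^*+\delta\text{ and }x\ge b-\xi.$$

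Take $\varepsilon<\xi$, and suppose that $b=\limsup s_t\ge s^*+\delta$. Since $G_{12}\ge0$, we have $W_t'\le G_1(\cdot,b)+\varepsilon+o(1)$. Any $y\in\mathcal B(b)$ lies below $b-\xi$. Hence, for $x\ge b-\xi$,

$$W_t(x)-W_t(y)\le-\xi+\varepsilon+o(1).$$

Lemma 2 gives $\limsup s_t\le b-\xi$, a contradiction.

**Class (−).** Choose constants with $0<c\le-G_{12}\le K$, and put

$$\alpha=\frac{c\delta}{4K},\qquad \rho=\frac{c\alpha}{4K},\qquad \beta=\frac{c\alpha}4,\qquad \varepsilon=\frac{c\alpha}8.$$

Suppose that $\underline s=\liminf s_t\le s^*-\delta$. Let $u_t=t^{-1}\int_0^ts_\tau\,d\tau$. Since $s_t\ge\underline s-o(1)$, averaging over time gives

$$-K(u_t-\underline s)-\varepsilon-o(1)\le W_t'(x)-G_1(x,\underline s)\le-c(u_t-\underline s)+\varepsilon+o(1).\tag{9}$$

*Step 1: the mean cannot remain near $\underline s$.* Let $x^+=\max\mathcal B(s^*)\ge s^*$. For $x\le s^*-\delta/2$,

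$$G(x^+,\underline s)-G(x,\underline s)\ge G(x^+,s^*)-G(x,s^*)+c\delta(x^+-x)\ge c\delta(x^+-x).$$

If $t$ is large and $u_t\le\underline s+\alpha$, the left inequality in (9) gives

$$W_t(x^+)-W_t(x)\ge(x^+-x)\big(c\delta-K\alpha-\varepsilon-o(1)\big)\ge c\delta^2/4.$$

By Lemma 2, at such times $s_t\ge s^*-\delta/2-o(1)>\underline s+\rho$. Therefore, for all large $t$,

$$s_t\le\underline s+\rho\quad\Longrightarrow\quad u_t>\underline s+\alpha.\tag{10}$$

As $\rho<\alpha$, the inequality $s_t\le\underline s+\rho$ cannot hold for all large $t$. By continuity and the definition of $\underline s$, there are thus arbitrarily late times $t_0<t_1$ with

$$s_{t_0}=\underline s+\rho,\qquad s_{t_1}=\underline s+\rho/2,\qquad s_\tau\le\underline s+\rho\ \text{ on }[t_0,t_1].$$

*Step 2: such a descent is impossible.* For $\tau\in[t_0,t_1]$, we have $F'_{\mu_\tau}\ge G_1(\cdot,\underline s)-K\rho-\varepsilon$. Combining this with (10) and the right inequality in (9) gives, for large $t_0$,

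$$F'_{\mu_\tau}-W'_{t_0}\ge c\alpha-K\rho-2\varepsilon-o(1)\ge\beta.$$

Put $\xi=\rho/8$ and $A=\{W_{t_0}\ge\max W_{t_0}-\beta\xi\}$. If $x'\in A$ and $x\le x'-\xi$, then

$$F_{\mu_\tau}(x')-F_{\mu_\tau}(x)\ge W_{t_0}(x')-W_{t_0}(x)+\beta\xi\ge0.$$

So $x'$ grows at least as fast as $x$ throughout $[t_0,t_1]$, however long this interval is.

For $y\in[0,1]$ and $j=0,1$, put $v_j=\mu_{t_j}(A\cap[y,1])$ and $w_j=\mu_{t_j}\{x\le y-\xi\}$. The comparison of growth rates gives $v_1w_0\ge v_0w_1$. The two sets are disjoint, so $v_1\le1-w_1$ and $w_0\le1-v_0$. Hence $(1-w_1)(1-v_0)\ge v_0w_1$, that is, $1-w_1\ge v_0$. Consequently,

$$\mu_{t_1}\{x>y-\xi\}\ge\mu_{t_0}\{x\ge y\}-\mu_{t_0}(A^c).$$

Integrating over $y\in[0,1]$ yields $s_{t_1}+\xi\ge s_{t_0}-\mu_{t_0}(A^c)$. Thus $\mu_{t_0}(A^c)\ge3\rho/8$ at arbitrarily late times $t_0$, contradicting Lemma 2. ∎

### B.3. Proof of Theorem 2

**Equilibria.** We use the Kakutani–Fan–Glicksberg theorem [16]: a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has closed graph and nonempty convex values. Assigning to $\mu$ the states supported on the maximizers of $F_\mu$ shows that an equilibrium exists.

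By (6), any weak limit $\mu$ of equilibria along a sequence with $\eta\to0$ is supported on $\mathcal B(\bar\mu)$, and so has mean $s^*$. Given $\delta,\varepsilon>0$, we may therefore take $\eta$ so small that (6) holds, the conclusion of Theorem 1 holds, and every equilibrium has mean within $\delta$ of $s^*$. Fix any equilibrium $\mu^*$. We show that $\mu_t\to\mu^*$, which also proves uniqueness.

**Peaks.** Write $G^*=G(\cdot,s^*)$, and put $x_1=s^*$ in type M. Choose disjoint closed intervals $N_i$ that are neighbourhoods of the $x_i$ in $[0,1]$. We require $(G^*)''<0$ on $N_i$ if $x_i$ is interior, and $(G^*)'\ne0$ on $N_i$ otherwise. In type D, we also require $s^*\notin N_1\cup N_2$. In type M with $s^*$ interior, we require $(G_{11}+G_{12})(r,r)<0$ on $N_1$.

Below, $c$ and $K$ denote positive constants that depend only on $G$ and the $N_i$, and may change from line to line. By nondegeneracy, there is a $C^2$ ball $\mathcal U$ around $G^*$ in which every $H$ has these properties:

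- Outside the $N_i$, we have $H\le\max H-c$.
- On $N_i$, $H$ has a unique maximizer $z_i(H)$, and $H(x)\le H(z_i(H))-c(x-z_i(H))^2$.
- If $x_i$ is an endpoint, then $z_i(H)=x_i$ and $H'(x_i)\ne0$. Otherwise $z_i(H)$ is interior to $N_i$ and $H''\le-c$ on $N_i$.

For $H,\tilde H\in\mathcal U$ with peaks $z=z_i(H)$ and $\tilde z=z_i(\tilde H)$, it follows that

$$|z-\tilde z|\le K\|H'-\tilde H'\|_\infty,\qquad |\tilde H(z)-\tilde H(\tilde z)|\le K|z-\tilde z|^2.\tag{11}$$

For small $\delta$ and $\varepsilon$, the ball $\mathcal U$ contains $F_{\mu^*}$, and it contains $W_t$ for all large $t$. Put $y_i=z_i(F_{\mu^*})$ and $z_i=z_i(W_t)$. The equilibrium $\mu^*$ is supported on the $y_i$, and (11) gives $y_i\to x_i$ as $\eta\to0$. By Lemma 2,

$$\int\min_i|x-z_i|\,\mu_t(dx)\to0.\tag{12}$$

**Type M.** Here $\mu^*=\delta_{y_1}$. If $s^*$ is an endpoint, then $z_1=y_1=s^*$, and (12) completes the proof.

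Let $s^*$ be interior. By (6), the function $g(r)-G_1(r,r)=R'_{\delta_r}(r)$ is $2\varepsilon$-Lipschitz. For small $\varepsilon$, therefore, $g$ is strictly decreasing on $N_1$, and its zero there is $y_1$. For size-independent payoffs this zero is $s^*$.

We follow the peak by implicit differentiation, as in [17]. Differentiating $tW_t'(z_1)=0$ and using (12) gives

$$\dot z_1=\frac{F'_{\mu_t}(z_1)}{t\,|W_t''(z_1)|}=\frac{g(z_1)+o(1)}{t\,|W_t''(z_1)|}.$$

Outside any fixed neighbourhood of $y_1$, the peak thus eventually moves toward $y_1$ with speed at least a positive multiple of $1/t$. Since $\int^\infty dt/t=\infty$, we obtain $z_1\to y_1$, and hence $\mu_t\to\mu^*$.

**Type D.** Let $s_q$ be the mean of $\mu^*$. For small $\delta$, both $s_q$ and, eventually, $s_t$ lie between $N_1$ and $N_2$, at distance at least $c$ from each. Hence $\mu^*=(1-\theta)\delta_{y_1}+\theta\delta_{y_2}$ with $\theta=(s_q-y_1)/(y_2-y_1)$, which has the limit stated in the theorem. By (12),

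$$d\big(\mu_t,(1-\theta_t)\delta_{z_1}+\theta_t\delta_{z_2}\big)\to0,\qquad\theta_t=\frac{s_t-z_1}{z_2-z_1},\tag{13}$$

and $\theta_t(1-\theta_t)\ge c$ for large $t$. Define

$$\Delta=\limsup d(\mu_t,\mu^*),\qquad e=\limsup|s_t-s_q|,\qquad\zeta=\limsup\max_i|z_i-y_i|.$$

By (6), $\|F'_{\mu_t}-F'_{\mu^*}\|_\infty\le K|s_t-s_q|+\varepsilon\,d(\mu_t,\mu^*)$. Averaging over time and applying (11) gives the first inequality below. The second follows from (13):

$$\zeta\le K(e+\varepsilon\Delta),\qquad\Delta\le K(e+\zeta).\tag{14}$$

It remains to bound $e$. By (1) and (13),

$$\dot s_t=\operatorname{Cov}_{\mu_t}(x,F_{\mu_t})=\theta_t(1-\theta_t)(z_2-z_1)\big[F_{\mu_t}(z_2)-F_{\mu_t}(z_1)\big]+o(1).$$

The bracket equals $\int_{z_1}^{z_2}\!\int_{s_q}^{s_t}G_{12}\,ds\,dx+E_t$, where

$$E_t=F_{\mu^*}(z_2)-F_{\mu^*}(z_1)+(R_{\mu_t}-R_{\mu^*})(z_2)-(R_{\mu_t}-R_{\mu^*})(z_1).$$

Type D occurs only in class (−), so the double integral is $-c_t(s_t-s_q)$ with $c_t\ge c$. Since $F_{\mu^*}(y_1)=F_{\mu^*}(y_2)$, (6) and (11) give $\limsup|E_t|\le K(\zeta^2+\varepsilon\Delta)$. For large $t$, the distance $|s_t-s_q|$ decreases at a rate bounded away from zero whenever it exceeds a fixed number larger than $\limsup|E_t|/c$. Therefore

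$$e\le K(\zeta^2+\varepsilon\Delta).\tag{15}$$

Together, (14) and (15) give

$$e+\zeta\le K(\zeta+\varepsilon)(e+\zeta).$$

Since $e\le2\delta$ and $\Delta\le1$, (14) also gives $\zeta\le K(\delta+\varepsilon)$. For small $\delta$ and $\varepsilon$, chosen independently of $q$ and $\mu_0$, the factor $K(\zeta+\varepsilon)$ is less than one. Hence $e=\zeta=\Delta=0$. ∎

**Regular games are open and dense in class (−).** Given a game of this class, put $Z=\{s^*\}$ if $s^*\in\mathcal B(s^*)$, and $Z=\{\min\mathcal B(s^*),\max\mathcal B(s^*)\}$ otherwise. Choose a smooth $\psi\ge0$ with zero set $Z$, such that $\psi''>0$ at interior zeros and $\psi'\ne0$ at endpoint zeros. Subtract an arbitrarily small positive multiple of $\psi(x)$ from all payoffs. This keeps $s^*$ balanced and makes $Z$ the set of maximizers, all nondegenerate. The additional inequality of type M follows from $G_{12}<0$. This proves density.

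For openness, note that limits of balanced investments are balanced, so $s^*$ depends continuously on the game. After a small perturbation of a regular game, the new $G(\cdot,s^*)$ lies in $\mathcal U$. Its maximizers are nondegenerate, with at most one in each $N_i$ and none elsewhere. Since the new $s^*$ is balanced, the game keeps its type.

### B.4. Proof of Theorem 3

Put $\gamma=\max\{0,-[(\kappa-1)\min P_{12}+\eta\min P_{22}]/\kappa\}$, so that $\lambda>2\gamma$. We have $\partial_s(P_1+P_2/k)\ge\min P_{12}+k^{-1}\min P_{22}$, and

$$\mathbb E(x-S_k)=\frac{k-1}k(x-\bar\mu),\qquad\sum_kp_k\frac{k-1}k=\frac{\kappa-1}\kappa,\qquad\sum_kp_k\frac{k-1}{k^2}=\frac\eta\kappa.$$

If $\mu$ is supported in $[0,x]$, then $S_k\le x$, and these relations give

$$F'_\mu(x)\le g(x)+\gamma(x-\bar\mu).\tag{16}$$

Let $\Omega$ be the compact set of limit points of $\mu_t$. Let $D$ be the supremum of $|x-r^*|$ over the supports of all $\mu\in\Omega$, and suppose that $D>0$.

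If $r^*+D\le1$, then (16) gives $F'_\mu(x)\le-(\lambda-2\gamma)D$ for $\mu\in\Omega$ and $x\ge r^*+D$. By continuity and compactness, there is a $\xi\in(0,D/2)$ such that $F'_{\mu_t}\le-\xi$ on $[r^*+D-2\xi,1]$ for large $t$. Eventually $W_t'\le-\xi/2$ on this interval, and Lemma 2 gives $\mu_t\{x\ge r^*+D-\xi\}\to0$. If $r^*+D>1$, this conclusion is trivial for small $\xi$.

The same argument applies below $r^*$. The two conclusions contradict the definition of $D$. Hence $D=0$. ∎

### B.5. Proofs of Theorem 4 and Proposition 5

Let $\bar X_k$ be the average of $k$ independent draws from $\mu$, and put

$$\Phi(\mu)=\frac1\kappa\sum_kq_k\,\mathbb EB(\bar X_k)-\int C\,d\mu.$$

The derivative of $\Phi$ at $\mu$ in the direction $\nu-\mu$ is $\int F_\mu\,d(\nu-\mu)$. Termwise differentiation is justified by $\sum_kkq_k<\infty$. In particular, $\frac d{dt}\Phi(\mu_t)=\operatorname{Var}_{\mu_t}(F_{\mu_t})\ge0$.

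By (4), $B$ is an affine function minus $\int h_\omega\,\sigma(d\omega)$, where $h_\omega(s)=(e^{\omega s}-1-\omega s)/\omega^2$ and $h_0(s)=s^2/2$. The quantity

$$\mathbb Eh_\omega(\bar X_k)=\omega^{-2}\Big[\Big(\int e^{\omega x/k}d\mu\Big)^k-1-\omega\bar\mu\Big]$$

is convex in $\mu$, and so is its limit at $\omega=0$. Hence $\Phi$ is concave, its maximizers are exactly the equilibria, and

$$\Phi(\nu)-\Phi(\mu)\le\int F_\mu\,d(\nu-\mu).\tag{17}$$

We now use the usual argument for entropic gradient methods; compare [18]. Put $\mu=\mu_\tau$ in (17) and average over time. By (7) and Lemma 2,

$$\Phi(\nu)-\frac1t\int_0^t\Phi(\mu_\tau)\,d\tau\le\int W_t\,d\nu-\frac1t\log Z_t\le o(1).$$

Thus $\Phi(\mu_t)$ increases to $\max\Phi$, and every limit point of $\mu_t$ maximizes $\Phi$.

*Theorem 4(a).* Inequality (17) with $\mu=\delta_{r^*}$ shows that $\delta_{r^*}$ is the only maximizer, so it is globally attracting. Moreover,

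$$f(r,m)=\frac1\kappa\sum_kq_k\,k\Big[B\Big(r+\frac{m-r}k\Big)-B(r)\Big]-C(m)+C(r).$$

As a function of real $k\ge1$, the factor multiplying $q_k$ has second derivative $(m-r)^2k^{-3}B''(r+(m-r)/k)\le0$. A mean-preserving spread therefore cannot increase $f$.

*Theorem 4(b).* Here $\delta_{r^*}$ does not maximize $\Phi$. Since $\Phi(\delta_r)=B(r)/\kappa-C(r)\le\Phi(\delta_{r^*})$, no monomorphic state does. The variance thus has a positive minimum $v$ on the compact set of maximizers. ∎

*Proposition 5.* Put $M_k(\mu)=\int e^{-x/k}d\mu$. With $p_k$ derived from $q_k=2^{-k}$, define

$$C(x)=1-\sum_kc_ke^{-x/k},\qquad c_k=p_kM_k(\nu)^{k-1}>0.$$

Then $F_\nu\equiv0$, so $\nu$ maximizes $\Phi$. For $k\ge2$, the term $\mathbb EB(\bar X_k)=1-M_k(\mu)^k$ is strictly concave in $M_k(\mu)$. All maximizers therefore share these values $M_k$. Their Laplace transforms are entire and agree at the points $1/k$, so the maximizer is unique.

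For fixed group size $2$,

$$e^{x/2}F'_\mu(x)=\tfrac12M_2(\mu)-\sum_k\frac{c_k}k\,e^{x(1/2-1/k)}$$

is strictly concave in $x$. Hence $F_\mu$ has at most two maximizers. All equilibria share $M_2$, which determines these points and also their weights. The equilibrium is again unique, and therefore globally attracting. ∎

### B.6. Proof of Proposition 6

For fixed $s$, let $H(x)=\kappa G(x,s)=(1-x)\big(e^{ax}+(\kappa-1)e^{as}\big)$. Then $H'(1)<0$ and

$$H''(x)=ae^{ax}\big(a(1-x)-2\big).$$

So $H'$ strictly increases and then strictly decreases, where the first phase may be absent. If $H'\le0$ throughout, the only maximizer is $0$. Otherwise $H'$ is positive on a single interval, whose right end $\hat x$ is interior and satisfies $H''(\hat x)<0$. The only possible maximizers are then $\hat x$ and, if $H'(0)<0$, the endpoint $0$. Both are nondegenerate.

At $s=r^*$, we have $H'(r^*)=0$ and $H(0)-H(r^*)=e^{a-\kappa}\Psi$. If $\Psi<0$, then $H'$ is positive somewhere below $r^*$. Hence $r^*=\hat x$ is the only maximizer, and the game is of type M.

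Let $\Psi>0$. Since $g(0)>0>g(1)$, the relation $s^*\in\mathcal B(s^*)$ would force $g(s^*)=0$, and thus $s^*=r^*$. But $0$ is a better reply to $r^*$ than $r^*$ itself. So there are maximizers on both sides of $s^*$, and the game is of type D with $x_1=0$.

We have $\Psi=0$ at $a=\kappa$. For $a>\kappa\ge2$, the inequality $2\log(a/\kappa)<a-\kappa$ gives $\partial_a\Psi=\kappa^2/a^2-e^{\kappa-a}>0$. Hence $\Psi>0$.

Finally, let $\kappa=2$. At $s=r^*$, the derivative $H'$ attains its maximum, zero, at $r^*$. Thus $\mathcal B(r^*)=\{0\}$, so $r^*$ is not balanced, and (8) gives $s^*<r^*$. For fixed group size $2$, each $W_t$ equals $(1-x)e^{ax/2}$ times a factor of at least one. This function has the unique maximizer $r^*$, and Lemma 2 gives $\mu_t\to\delta_{r^*}$. ∎
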